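# GOAL DRIVEN OPTIMIZATION WITH INDEPENDENT UNCERTAINTIES OF KNOWN MEAN AND VARIANCE

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We consider two stage linear problems with fixed recourse, a bounded first stage set and $N$ independent uncertainties, of which only the means and variances are known. A safe approximation has factor $\kappa$ if the performance it guarantees is at least the best performance achievable when all standard deviations are multiplied by $\kappa$.

We show that the best factor attainable in randomized polynomial time is $\Theta(\sqrt{\log N})$, where the lower bound assumes $NP\not\subseteq BPP$. This holds for three objectives:

- the conditional-value-at-risk (CVaR) underlying the shortfall aspiration level criterion, at risk levels up to $1/2$;
- the expected cost;
- the probability of missing the goal, at risk levels up to $1/2$, when only the right hand side and the target are uncertain.

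The first two allow an arbitrarily small additive error. The algorithms solve linear programs whose size is logarithmic in the inverse risk level, and they use no decision rule. If the uncertainties are merely uncorrelated, the same complexity assumption excludes every polylogarithmic factor.

For right hand side uncertainty and sufficiently reliable goals, we also show that one deterministic second order cone program (SOCP) nearly minimizes the worst case probability of failure.

## 1. INTRODUCTION

Demands and activity durations are often modeled as affine functions of independent factors. Their means and variances can be estimated, while their tails usually cannot. A planner with a cost target would like a decision that meets the target under every distribution consistent with this information. We determine how well this can be done in polynomial time.

**Notations** Random quantities carry a tilde. The $j$th unit vector is $e_j$, and $t^\pm=\max\{\pm t,0\}$. For weights $w\ge0$ we write $\|u\|_w=\sum_jw_j|u_j|$.

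### 1.1 Decision Criterion

Maximizing the probability of reaching a target, called the aspiration level criterion, goes back to Charnes and Cooper [7]. Because this criterion is difficult to optimize, Chen [8] proposed the shortfall aspiration level criterion and reduced it to a sequence of CVaR problems.

Chen raised two objections to solving these problems by sampling. The distribution is unknown, and rare catastrophic events may require enormous samples. The remedy in [8] is an SOCP built from decision rules and moment bounds. It is safe, but its distance from optimality is assessed only by experiment. It also benefits from independence only when the forward and backward deviations are finite, which requires subgaussian tails.

Nemirovski and Shapiro [18] handle rare events by sampling from an amplified distribution that majorizes the unknown one and has a concentration property. We use this idea, but their concentration hypothesis is unavailable when only variances are known. Choi et al. [9] give a recent scaling method for rare chance constraints.

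### 1.2 Independence and Moment Information

Two stage problems with known mean and covariance are NP-hard; see Bertsimas et al. [3]. Independence adds a further difficulty, since the set of admissible distributions is no longer convex. Hanasusanto et al. [13] survey the complexity of chance constraints under such structural information. Li and Prokhorov [15] study a single sum of independent variables with given means and variances.

Discarding independence is expensive. Consider the cost $\sum_j|\tilde z_j|$ at risk level $1/N$, with zero means and unit variances. Under independence its CVaR is at most $2N$. For uncorrelated variables it can be $N^{3/2}$, since all of them may equal $\pm\sqrt N$, with independent signs, on one event of probability $1/N$. Any method that uses only the covariance therefore has factor at least $\sqrt N/2$.

When supports and mean absolute deviations are known, one product distribution is worst for every convex cost [2, 19]. There is no such distribution for variances. The least upper bound in convex order of the laws with a given mean and variance has infinite variance [10, 17]. We sample from a truncated dyadic version of this bound and treat large single shocks separately. Separating typical behavior from the largest shock is a classical idea of Hoffmann-Jørgensen [14].

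### 1.3 Purpose of the Paper

To our knowledge, the approximability of general two stage models under independence and variance information has not been determined before. Our aims are as follows.

- To give polynomial time safe approximations with factor $O(\sqrt{\log N})$ for the three objectives in the Summary (Sections 3 to 5).
- To give a nearly exact SOCP for highly reliable goals with right hand side uncertainty (Section 5.3).
- To prove that, unless $NP\subseteq BPP$, the order $\sqrt{\log N}$ is optimal and independence is essential (Section 6).

## 2. GOAL DRIVEN MODEL AND SAFE APPROXIMATION

### 2.1 Assumption on Data Structure

Following [8], the excess of cost over the target is
$$v(x,z)=c(z)'x-\tau(z)+Q\big(h(z)-B(z)x\big),\qquad Q(b)=\min\{d'y:\ Yy=b,\ y\ge0\}.$$
Here $x\in X\subset\mathbb R^{n_1}$, the matrix $Y$ is $m_2\times n_2$, and $Q(b)=\infty$ if the recourse problem is infeasible. The goal is achieved when $v\le0$.

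**Assumption 1.** The data are rational, $X$ is a nonempty polytope given by linear inequalities, and $\{\pi:Y'\pi\le d\}\neq\emptyset$. The maps $c,\tau,h,B$ are affine in $z\in\mathbb R^N$, where $N\ge2$.

Thus $v>-\infty$, and $v$ is convex in each argument. We write $h(z)=h^0+\sum_jh^jz_j$, and likewise for the other data. The model has *right hand side uncertainty* if $c$ and $B$ are constant.

Let $\mathcal P_\kappa$ be the class of random vectors whose components are independent, with zero means and variances at most $\kappa^2$. After scaling, the available information is $\tilde z\in\mathcal P_1$. For a risk level $\gamma$, define
$$F_\kappa(x)=\sup_{\tilde z\in\mathcal P_\kappa}\mathrm P\big(v(x,\tilde z)>0\big),\qquad C_\kappa(x)=\sup_{\tilde z\in\mathcal P_\kappa}CVaR_{1-\gamma}\big(v(x,\tilde z)\big),$$
where
$$CVaR_{1-\gamma}(\tilde v)=\inf_\beta\Big\{\beta+\frac{\mathrm E(\tilde v-\beta)^+}{\gamma}\Big\}=\sup\Big\{\frac{\mathrm E(\tilde q\tilde v)}{\gamma}:\ 0\le\tilde q\le1,\ \mathrm E\tilde q=\gamma\Big\}.\tag{2.1}$$
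For $\gamma=1$ this is the expectation. A nonpositive CVaR implies $\mathrm P(\tilde v>0)\le\gamma$. By [8, Theorem 1(c)], the shortfall aspiration level criterion is the supremum of those $1-\gamma$ for which the CVaR is nonpositive.

Prescribing the variances exactly would change neither supremum. The missing variance can be supplied by independent symmetric noise that is nonzero with arbitrarily small probability.

We will often use the following member of $\mathcal P_1$. Given $u\in\mathbb R^N$, let
$$\tilde z_j=u_j\ \text{ with probability }\frac1{1+u_j^2},\qquad \tilde z_j=-\frac1{u_j}\ \text{ otherwise}.\tag{2.2}$$
Then $\mathrm P(\tilde z=u)$ is positive and at least $1-\|u\|_2^2$.

### 2.2 Main Result

We measure conservatism by enlarging the uncertainty, as is customary in robust optimization [1].

**Definition 1.** A *safe approximation with factor $\kappa$* does the following.

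- For the *CVaR problem* with tolerance $\eta>0$, it returns $\hat x\in X$ and $\hat Z$ such that
$$C_1(\hat x)\le\hat Z\le\inf_{x\in X}C_\kappa(x)+\eta .$$
- For the *probability problem*, it either returns $\hat x\in X$ with $F_1(\hat x)\le\gamma$, or correctly reports that $F_\kappa(x)>\gamma$ for all $x\in X$.

Throughout, let
$$L=\lceil\log_4N\rceil,\qquad \Lambda=\big\lceil\sqrt{3L+4}\,\big\rceil+3 .$$

**Theorem 1.** Under Assumption 1, consider either the CVaR problem with $\gamma\in(0,1/2]\cup\{1\}$, or the probability problem with $\gamma\in(0,1/2]$ and right hand side uncertainty.

(a) There is a randomized safe approximation with factor $200\Lambda=O(\sqrt{\log N})$ that is correct with probability at least $1-\delta$. Its running time is polynomial in $\log(1/\delta)$ and in the binary length of the data, including $\gamma$ and $\eta$.

(b) There is an absolute constant $c_0>0$ with the following property. Unless $NP\subseteq BPP$, for no fixed $\gamma$ does a randomized polynomial time algorithm, correct with probability $2/3$, attain factor $c_0\sqrt{\ln N}$ for all large $N$. This holds even with right hand side uncertainty, complete recourse and a single feasible $x$.

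(c) If "independent" is replaced by "uncorrelated" in the definition of $\mathcal P_\kappa$, then (b) holds with factor $(\ln N)^a$ for every constant $a>0$.

Part (a) is proved in Sections 4 and 5, and parts (b) and (c) in Section 6.

## 3. A REFERENCE DISTRIBUTION

### 3.1 Transfer Inequality

Let $\tilde\xi$ have independent symmetric components with values in $\{\pm2,\pm4,\dots,\pm2^{L+1}\}$ and
$$\mathrm P(|\tilde\xi_j|\ge2^{k+1})=4^{-k},\qquad k=0,\dots,L .$$
Each component has variance $3L+4$, so $\tilde\xi\in\mathcal P_\Lambda$.

We use two standard facts. If $|D(u)-D(u')|\le\|u-u'\|_w$ and $\tilde z$ has independent components, the Efron–Stein inequality [4, Theorem 3.1] gives
$$\mathrm{Var}\,D(\tilde z)\le\sum_jw_j^2\,\mathrm{Var}\,\tilde z_j .\tag{3.1}$$
By the one-sided Chebyshev inequality,
$$\mathrm P(\tilde y\le t)\ge\tfrac12\quad\Longrightarrow\quad\mathrm E\tilde y\le t+\sqrt{\mathrm{Var}\,\tilde y}.\tag{3.2}$$

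The next theorem shows that one event of probability $1/2$ under $\tilde\xi$ controls the whole class $\mathcal P_1$.

**Theorem 2.** Let $K$ be convex with $\mathrm P(\tilde\xi\in K)\ge1/2$. For $w>0$, let $D(u)=\inf_{k\in K}\|u-k\|_w$. Then
$$\mathrm E\,D(\tilde z)^2\le\Lambda^2\|w\|_2^2\qquad\text{for all }\tilde z\in\mathcal P_1 .$$

**Proof :** Let $R=2^L\ge\max\{2,\sqrt N\}$, and put
$$\tilde\zeta_j=\tilde z_j1\{|\tilde z_j|\le R\}+\mathrm E\big(\tilde z_j1\{|\tilde z_j|>R\}\big).$$
Since $\mathrm E(|\tilde z_j|1\{|\tilde z_j|>R\})\le1/R$, we have
$$\mathrm E\tilde\zeta_j=0,\qquad\mathrm E\tilde\zeta_j^2\le1,\qquad|\tilde\zeta_j|\le3R/2,\qquad\mathrm E|\tilde z_j-\tilde\zeta_j|\le2/R .$$

We claim that $\mathrm E(\tilde\zeta_j-t)^+\le\mathrm E(\tilde\xi_j-t)^+$ for all $t\ge0$. The left side is at most $\min\{1/2,1/(4t)\}$ and vanishes for $t\ge3R/2$. The right side is at least $\frac124^{-k}(2^{k+1}-t)$ for each $k=0,\dots,L$. If $t\le1$, take $k=0$. If $1\le t\le3R/2$, choose $k$ with $a=t/2^k\in[1/2,3/2]$. The lower bound then equals $a(2-a)/(2t)\ge3/(8t)$, which proves the claim.

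The claim also holds for $-\tilde\zeta_j$. As both means are zero, it extends to all real $t$. Hence $\tilde\zeta_j$ is dominated by $\tilde\xi_j$ in convex order. Since $D$ is convex, replacing the independent coordinates one at a time gives $\mathrm ED(\tilde\zeta)\le\mathrm ED(\tilde\xi)$.

Now $D(\tilde\xi)=0$ with probability at least $1/2$. By (3.1) and (3.2), $\mathrm ED(\tilde\xi)\le\sqrt{3L+4}\,\|w\|_2$. Therefore
$$\mathrm ED(\tilde z)\le\mathrm ED(\tilde\zeta)+\frac2R\sum_jw_j\le\big(\sqrt{3L+4}+2\big)\|w\|_2 .$$
Together with $\mathrm{Var}\,D(\tilde z)\le\|w\|_2^2$, this gives the result. ■

### 3.2 Sampling

Let $\xi^1,\dots,\xi^M$ be independent samples of $\tilde\xi$. We call the sample *representative* for a family of sets if every member that contains at least $2M/3$ of the samples has probability at least $1/2$ under $\tilde\xi$.

**Lemma 3.** Let $\{K_\theta\}$ be indexed by a subset of $\mathbb R^k$. Suppose that, for each $u$, the condition $u\in K_\theta$ is a system of at most $J$ linear inequalities in $\theta$. Then a sample of size $M=O(k\ln(2kJ)+\ln(1/\delta))$ is representative with probability at least $1-\delta$.

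**Proof :** A collection of $MJ$ affine functions on $\mathbb R^k$ has at most $(2MJ+1)^k$ sign patterns. This bounds the number of subsets that the family cuts out of $M$ points. By the Vapnik–Chervonenkis inequality [11, Theorem 12.5], the probability that some empirical frequency is in error by more than $1/6$ is at most $8(2MJ+1)^ke^{-M/1152}$. ■

To apply the lemma, write $\{\pi:Y'\pi\le d\}=\mathrm{conv}\,V+\mathrm{cone}\,W$, with $|V|\le2^{n_2}$ and $|W|\le2^{n_2}+2m_2$. By duality,
$$Q(b)\le t\iff\pi'b\le t\ \ (\pi\in V)\quad\text{and}\quad\pi'b\le0\ \ (\pi\in W).\tag{3.3}$$
Both families used below have $k\le n_1+2$ and $J\le(|V|+1)^2+|W|$. Hence
$$M=O\big(n_1(n_2+\ln(n_1m_2))+\ln(1/\delta)\big)$$
samples suffice. This number depends on neither $N$ nor $\gamma$. The sets $V$ and $W$ are never computed.

## 4. APPROXIMATION OF THE SHORTFALL ASPIRATION LEVEL CRITERION

### 4.1 Approximation of $\mathrm E(g(\tilde z))$

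Let $g:\mathbb R^N\to\mathbb R$ be convex and $\Gamma$-Lipschitz in each coordinate, where $\Gamma>0$. Put $\bar g(u)=(g(u)+g(-u))/2$. For a power of two $\rho$, let $\mathcal R=\{1,2,4,\dots,\rho\}$. Define
$$A(g)=\frac1M\sum_{i=1}^M\bar g(12\xi^i),$$
$$S(g)=\min_{\mu\in\mathbb R,\ \lambda\ge0}\Big\{\mu+81\Lambda^2\sum_j\lambda_j:\ \bar g(re_j)\le\mu+\lambda_jr^2\ \ \text{for all }j\text{ and }r\in\mathcal R\Big\},$$
$$U(g)=\tfrac12A(g)+\tfrac12S(g).$$
The term $A$ accounts for many moderate deviations acting together. The term $S$ accounts for one shock acting alone.

**Theorem 4.**

(a) If the sample is representative for the sets $\{u:\bar g(12u)\le t\}$, $t\in\mathbb R$, then
$$\sup_{\tilde z\in\mathcal P_1}\mathrm Eg(\tilde z)\le U(g)+8N\Lambda^2\Gamma/\rho .$$

(b) For each fixed $g$, with probability at least $3/4$,
$$U(g)\le\sup_{\tilde z\in\mathcal P_{48\Lambda}}\mathrm Eg(\tilde z).$$

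**Proof :** Adding a constant, we may assume $g(0)=0$. Then $\bar g$ is even, convex and nonnegative, and $\bar g(au)\ge a\bar g(u)$ for $a\ge1$.

(a) Let $(\mu,\lambda)$ attain $S(g)$. Put $\mu_0=\mu+\sum_j\lambda_j\ge0$ and $w_j=(4\lambda_j+\Gamma/\rho)^{1/2}$. Then
$$\bar g(re_j)\le\mu_0+w_j^2r^2\qquad\text{for all real }r .$$
For $|r|\le\rho$ this follows by rounding $|r|$ up to $\mathcal R$. For $|r|>\rho$ it follows from $\bar g(re_j)\le\Gamma|r|$.

Every $u$ is a convex combination of the points $\pm(\|u\|_w/w_j)e_j$. Hence
$$\bar g(u)\le\mu_0+\|u\|_w^2 .$$

The convex set $K=\{u:\bar g(12u)\le3A(g)\}$ contains at least $2M/3$ samples, so Theorem 2 applies to it. For $k\in K$, write
$$z=\tfrac1{12}(12k)+\tfrac14\big(4(z-k)\big)+\tfrac23\cdot0 .$$
Using convexity and taking the infimum over $k$, we obtain
$$\bar g(z)\le\tfrac14A(g)+\tfrac14\mu_0+4D(z)^2 .$$
Jensen's inequality gives $\mathrm Eg(-\tilde z)\ge0$. Therefore
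$$\mathrm Eg(\tilde z)\le2\mathrm E\bar g(\tilde z)\le\tfrac12A(g)+\tfrac12\Big(\mu+(1+64\Lambda^2)\sum_j\lambda_j\Big)+8N\Lambda^2\Gamma/\rho ,$$
which proves (a).

(b) By Markov's inequality, with probability at least $3/4$,
$$A(g)\le4\mathrm E\bar g(12\tilde\xi)\le\mathrm E\bar g(48\tilde\xi)=\mathrm Eg(48\tilde\xi),$$
and $48\tilde\xi\in\mathcal P_{48\Lambda}$.

By linear programming duality, $S(g)=\sum_{j,r}q_{jr}\bar g(re_j)$ for some $q\ge0$ with $\sum_{j,r}q_{jr}=1$ and $\sum_rq_{jr}r^2\le81\Lambda^2$ for each $j$. Let the $\tilde z_j$ be independent, taking each of the values $\pm4r$ with probability $q_{jr}/4$, and zero otherwise. Their variances are at most $648\Lambda^2$, so $\tilde z\in\mathcal P_{48\Lambda}$.

For each $j$, all other coordinates vanish with probability at least $1/2$. Hence
$$\mathrm Eg(\tilde z)=\mathrm E\bar g(\tilde z)\ge\sum_{j,r}\frac12\cdot\frac{q_{jr}}2\,\bar g(4re_j)\ge S(g).\qquad■$$

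### 4.2 Reduction to a Linear Program

Let $X_0$ consist of those $x\in X$ for which $h^0-B^0x$ and all $\pm(h^j-B^jx)$, $j\ge1$, lie in the cone $\{Yy:y\ge0\}$. These are exactly the decisions for which $v(x,\cdot)$ is finite everywhere. By (2.2), $C_1(x)=\infty$ outside $X_0$.

For $x\in X_0$, define
$$g_{x,\beta}(z)=\beta+\frac{(v(x,z)-\beta)^+}{\gamma}\quad\text{if }\gamma\le\tfrac12,\qquad\quad g_{x,\beta}(z)=v(x,z)\quad\text{if }\gamma=1 .$$
Since $Q$ is sublinear, the Lipschitz constant of $g_{x,\beta}$ in $z_j$ is at most
$$\gamma^{-1}\Big(|c^{j\prime}x-\tau^j|+\max_\pm\big|Q\big(\pm(h^j-B^jx)\big)\big|\Big).$$
The set $X$ is bounded and $Q$ is attained at basic solutions. Cramer's rule therefore gives a common bound $\Gamma$ that is computable in polynomial time.

The class $\mathcal P_\kappa$ is not convex, so the minimax theorem does not allow us to exchange the supremum over distributions with the infimum over $\beta$. The exchange costs only a constant factor.

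**Lemma 5.** For $x\in X_0$ there is a $\beta$ such that $\sup_{\tilde z\in\mathcal P_\kappa}\mathrm Eg_{x,\beta}(\tilde z)\le C_{3\kappa}(x)$.

**Proof :** The case $\gamma=1$ is immediate. Otherwise take $\beta=C_\kappa(x)$, which is finite. Fix $\tilde z\in\mathcal P_\kappa$ and put $\tilde y=v(x,\tilde z)-\beta$. Its CVaR is nonpositive, so $\mathrm E\tilde y\le0$ and $p=\mathrm P(\tilde y>0)\le\gamma$.

In (2.1), take $\tilde q=1$ on $\{\tilde y>0\}$ and $\tilde q=(\gamma-p)/(1-p)\le\gamma$ elsewhere. This gives $\mathrm E\tilde y^+\le\gamma\mathrm E\tilde y^-=\gamma(\mathrm E\tilde y^+-\mathrm E\tilde y)$. By Jensen's inequality,
$$\frac{\mathrm E\tilde y^+}{\gamma}\le\frac{-\mathrm E\tilde y}{1-\gamma}\le2\big(\beta-v(x,0)\big).$$
Thus $\mathrm Eg_{x,\beta}(\tilde z)\le3C_\kappa(x)-2v(x,0)$. The right side is at most $C_{3\kappa}(x)$, because $v(x,3z)\ge3v(x,z)-2v(x,0)$. ■

**Proof of Theorem 1(a) for the CVaR problem :** If $X_0$ is empty, return any $x\in X$ and $\hat Z=\infty$. Otherwise let $\rho\ge1$ be the least power of two with $\rho\ge16N\Lambda^2\Gamma/\eta$, and solve
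$$\hat Z=\frac\eta2+\min_{x\in X_0,\ \beta}U(g_{x,\beta}).\tag{4.1}$$

The functional $U$ is nondecreasing in the values of $g$ at the $2M+2N|\mathcal R|$ scenarios $\pm12\xi^i$ and $\pm re_j$. With one recourse vector for each scenario, (4.1) becomes a linear program of polynomial size. It is bounded below because $U(g_{x,\beta})\ge g_{x,\beta}(0)\ge v(x,0)$. Let $(\hat x,\hat\beta)$ be optimal.

By (3.3), the condition $\bar g_{x,\beta}(12u)\le t$ consists of at most $(|V|+1)^2$ linear inequalities in $(x,\beta,t)$. So Lemma 3 applies. For a representative sample, Theorem 4(a) gives
$$C_1(\hat x)\le\sup_{\tilde z\in\mathcal P_1}\mathrm Eg_{\hat x,\hat\beta}(\tilde z)\le\hat Z .$$

Next fix $x^*\in X_0$ that minimizes $C_{144\Lambda}$ to within $\eta/2$. Take $\beta$ from Lemma 5 with $\kappa=48\Lambda$. By Theorem 4(b), with probability at least $3/4$,
$$\hat Z\le\inf_xC_{144\Lambda}(x)+\eta\le\inf_xC_{200\Lambda}(x)+\eta .$$

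Finally, make $T=\lceil\log_4(2/\delta)\rceil$ independent runs, each with a sample that is representative with probability at least $1-\delta/(2T)$. Return the run with the smallest $\hat Z$. ■

## 5. APPROXIMATION OF THE ASPIRATION LEVEL CRITERION

### 5.1 Single Shocks

In this section the model has right hand side uncertainty. Let $K(x)=\{z:v(x,z)\le0\}$. The condition $z\in K(x)$ is a linear system jointly in $x$, $z$ and a recourse vector.

When $0$ is an interior point of $K(x)$, write
$$K(x)=\{u:\phi(u)\le1\},\qquad\phi(u)=\max\{0,a_1'u,\dots,a_m'u\}.$$
The largest shock that coordinate $j$ can absorb in both directions is
$$r_j=\sup\{r:\pm re_j\in K(x)\}=1/\max_i|a_{ij}| .$$
Define $s(x)=(\sum_jr_j^{-2})^{1/2}$, and put $s(x)=\infty$ if $0$ is not an interior point. By (3.1),
$$\mathrm{Var}\,\phi(\tilde z)\le\kappa^2s(x)^2\qquad\text{for }\tilde z\in\mathcal P_\kappa .\tag{5.1}$$
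For each $j$ with $r_j<\infty$, fix a row $a^{(j)}$ whose $j$th entry has absolute value $1/r_j$. In the distributions constructed below, coordinates with $r_j=\infty$ are set to zero.

**Lemma 6.** If $F_\kappa(x)\le\gamma\le1/2$, then $s(x)^2\le100\gamma/\kappa^2$.

**Proof :** By scaling, assume $\kappa=1$. By (2.2), every $u$ with $\|u\|_2^2<1/2$ belongs to $K(x)$. Hence $0$ is an interior point and $\|a_i\|_2^2\le2$ for every row. We may assume $s=s(x)>0$.

Put $\lambda=\min\{1,s^2/50\}$ and $p_j=\lambda/(s^2r_j^2)\le1/25$. Let $\tilde z_j$ take each of the values $\pm5r_j$ with probability $p_j$, and zero otherwise. Then $\tilde z\in\mathcal P_1$.

The events $E_j=\{a^{(j)}_j\tilde z_j=5\}$ are independent, and their probabilities sum to $\lambda$. On $E_j$, success requires $\sum_{i\ne j}a^{(j)}_i\tilde z_i\le-4$. This event is independent of $E_j$, and by Chebyshev's inequality it has probability at most $1/8$. Therefore
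$$\gamma\ge1-e^{-\lambda}-\frac\lambda8\ge\Big(1-\frac1e-\frac18\Big)\lambda>\frac\lambda2 .$$
It follows that $\lambda<1$, and so $s^2=50\lambda<100\gamma$. ■

### 5.2 Reduction to a Linear Program

Let $\rho$ now be the least power of two with $\rho^2\ge8N\Lambda^2/\gamma$. We look for $x\in X$, probability vectors $(q_{jr})_{r\in\mathcal R}$ for $j=1,\dots,N$, and $\theta\in[0,1]^M$ such that
$$\begin{aligned}
\pm\Big(\sum_{r\in\mathcal R}rq_{jr}\Big)e_j&\in K(x)\quad\forall j,&\qquad\sum_{j,r}\frac{q_{jr}}{r^2}&\le\frac{\gamma}{4\Lambda^2},\\
4\theta_i\xi^i&\in K(x)\quad\forall i,&\sum_i\theta_i&\ge\frac{5M}6 .
\end{aligned}\tag{5.2}$$
This is a linear system with $2N+M$ recourse vectors.

**Proof of Theorem 1(a) for the probability problem :** By (3.3), Lemma 3 applies to the sets $\frac12K(x)$. Suppose that the sample is representative for them and that $(x,q,\theta)$ satisfies (5.2).

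Put $w_j=1/\sum_rrq_{jr}$. Then $K(x)$ contains $\{u:\|u\|_w\le1\}$, and Jensen's inequality gives $\|w\|_2^2\le\gamma/(4\Lambda^2)$. At least $2M/3$ indices have $\theta_i\ge1/2$, and for these $\xi^i\in\frac12K(x)$. So Theorem 2 applies to $\frac12K(x)$.

If $D(z)<1/2$, then $z\in\frac12K(x)+\frac12K(x)=K(x)$. Hence, for every $\tilde z\in\mathcal P_1$,
$$\mathrm P\big(\tilde z\notin K(x)\big)\le4\,\mathrm ED(\tilde z)^2\le4\Lambda^2\|w\|_2^2\le\gamma .$$

Conversely, fix $x$ with $F_{200\Lambda}(x)\le\gamma$. Lemma 6 gives $s(x)^2\le\gamma/(400\Lambda^2)$, so every $r_j\ge1$. Concentrate $q_j$ on the largest element of $\mathcal R$ not exceeding $r_j$. Then
$$\sum_{j,r}\frac{q_{jr}}{r^2}\le4s(x)^2+\frac N{\rho^2}\le\frac\gamma{4\Lambda^2},$$
so the first line of (5.2) holds.

Since $200\tilde\xi\in\mathcal P_{200\Lambda}$, we have $\mathrm P(\phi(\tilde\xi)\le1/200)\ge1/2$. By (3.2) and (5.1),
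$$\mathrm E\phi(\tilde\xi)\le\frac1{200}+\frac1{\sqrt{800}}\le\frac1{24}.$$
Take $\theta_i=\min\{1,1/(4\phi(\xi^i))\}$. Then $4\theta_i\xi^i\in K(x)$ and $1-\theta_i\le\phi(\xi^i)$. By Markov's inequality, the last constraint of (5.2) holds with probability at least $3/4$.

Make $T$ runs as in Section 4.2. Return a solution if some run is feasible, and give the negative report otherwise. ■

### 5.3 Deterministic Approximation for Highly Reliable Goals

When the attainable failure probability is small, neither sampling nor enlarged variances are needed. Minimizing $s(x)$ is the SOCP
$$\min\big\{\|w\|_2:\ x\in X,\ \ w_jr_j\ge1,\ \ w_j,r_j\ge0,\ \ \pm r_je_j\in K(x)\ \ \forall j\big\},\tag{5.3}$$
where coordinates that do not affect membership in $K(x)$ are deleted.

**Theorem 7.** Suppose the model has right hand side uncertainty and each $K(x)$ can be described by $m\ge1$ linear inequalities. Let $\Theta=\min\{\sqrt N,\,2\sqrt{\ln(m+1)}\}$.

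(a) If $s=s(x)$ is finite, then $F_1(x)\ge s^2(1-3s^2)$. If $\Theta s<1$, then $F_1(x)\le s^2/(1-\Theta s)^2$.

(b) If $F^*=\inf_{x\in X}F_1(x)\le1/(64\Theta^2)$, then any minimizer $\hat x$ of $s$ satisfies
$$F_1(\hat x)\le\big(1+8\Theta\sqrt{F^*}\big)F^* .$$

**Proof :** (a) For the lower bound we may assume $0<s\le1$. Put $b=1+s^2$, and use (2.2) with $u_j=br_j\,\mathrm{sign}(a^{(j)}_j)$. If $j$ is the only coordinate that takes the value $u_j$, then
$$a^{(j)\prime}\tilde z\ge b-s^2/b>1,$$
so the goal is missed. With $p_j=1/(1+b^2r_j^2)$, these disjoint events have total probability
$$\prod_i(1-p_i)\sum_j\frac{p_j}{1-p_j}\ge(1-s^2)\frac{s^2}{b^2}\ge s^2(1-3s^2).$$

For the upper bound, first note that $\mathrm E\phi(\tilde z)\le\sum_j1/r_j\le\sqrt N\,s$. Next let $\tilde z^*$ be an independent copy of $\tilde z$. The differences $\tilde z_j-\tilde z_j^*$ have independent symmetric signs. Conditioning on their absolute values and using the subgaussian maximal inequality [4, Section 2.5], we get
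$$\mathrm E\phi(\tilde z)\le\mathrm E\phi(\tilde z-\tilde z^*)\le\sqrt{2\ln(m+1)}\ \mathrm E\Big(\sum_j\frac{(\tilde z_j-\tilde z_j^*)^2}{r_j^2}\Big)^{1/2}\le2\sqrt{\ln(m+1)}\,s .$$
Thus $\mathrm E\phi(\tilde z)\le\Theta s$. Chebyshev's inequality and (5.1) give the upper bound.

(b) Let $\hat s=s(\hat x)$, and consider any $x$ with $F_1(x)<1/12$. By Lemma 6, $s(x)$ is finite. Moreover $s(x)^2<1/6$. Otherwise we could dilate $K(x)$ until $s^2=1/6$, and the lower bound in (a) would give $F_1(x)\ge1/12$.

The function $t(1-3t)$ increases on $[0,1/6]$. Hence $F^*\ge\hat s^2(1-3\hat s^2)\ge\hat s^2/2$. Put $y=\Theta\sqrt{F^*}\le1/8$. Since $\Theta\ge1$,
$$(1-3\hat s^2)(1-\Theta\hat s)^2\ge1-6y^2-2\sqrt2\,y\ge1-4y .$$
By (a), $F_1(\hat x)\le F^*/(1-4y)\le(1+8y)F^*$. ■

### 5.4 Example: Project Management

Consider the project model of [8, Section 5.1], with only means and variances specified. Activity $j$ has standard deviation $\sigma_j$, and the resource allocation $x$ reduces its mean duration linearly. Let $\Delta_j(x)$ be its total float, that is, the deadline minus the longest path through $j$ at mean durations. When all floats are positive,
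$$s(x)^2=\sum_j\frac{\sigma_j^2}{\Delta_j(x)^2},$$
and $m$ is the number of paths. By Theorem 7, minimizing this sum minimizes the worst case probability of delay up to a factor that tends to one as $F^*\ln(m+1)\to0$.

## 6. LIMITS OF TRACTABLE APPROXIMATION

### 6.1 Label Cover

A label cover instance of size $n$ has a bipartite graph with at most $n$ edges, edge weights $\omega_e$ summing to one, and a label set $\Sigma\subseteq\{0,\dots,n-1\}$. Each edge $e=(e_1,e_2)$ carries a possibly partial map $f_e$ from $\Sigma$ to $\Sigma$. A labeling $\alpha$ satisfies $e$ if $f_e(\alpha(e_1))=\alpha(e_2)$. The value, denoted $\mathrm{val}$, is the largest total weight that a labeling satisfies.

We use the following theorem of Dinur and Steurer [12], which builds on Moshkovitz and Raz [16].

> For every constant $a>0$, it is NP-hard to distinguish instances with $\mathrm{val}=1$ from instances with $\mathrm{val}\le(\log_2n)^{-a}$.

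Let $\Pi$ be the polytope of families $p$ that assign to each vertex a nonnegative vector on $\Sigma$ of total mass at most one, subject to
$$p_{e_2}(b)\le\sum_{a:\,f_e(a)=b}p_{e_1}(a)\qquad\text{for all }e\text{ and }b.$$
It contains zero and the indicator of every labeling that satisfies all edges. Drawing the labels independently according to $p$ satisfies $e$ with probability at least $\|p_{e_2}\|_2^2$. Hence
$$\sum_e\omega_e\|p_{e_2}\|_2^2\le\mathrm{val}\qquad\text{for all }p\in\Pi.\tag{6.1}$$

This is a gap for norm maximization over a polytope, in the spirit of Brieden [5]. We must now express it through independent random variables. To do so, we encode each label by the scale at which a block of variables spends its variance.

### 6.2 Independent Uncertainties

Let $\ell=\lfloor\log_2n\rfloor$. For $u\in\mathbb R^{4^\ell}$ and $k=1,\dots,\ell$, define
$$\psi_k(u)=2^{-k-\ell}\times\big(\text{the sum of the }4^k\text{ largest }|u_i|\big).$$

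**Lemma 8.**

(a) $\sum_{k=1}^\ell\psi_k(u)^2\le4\cdot4^{-\ell}\|u\|_2^2$.

(b) For each $k$ there is a vector $\tilde u$ of independent variables with zero means and unit variances such that $\mathrm E\psi_k(\tilde u)\ge3/4$.

**Proof :** (a) Sort the entries by decreasing absolute value. For $t=0,\dots,\ell$, let $\beta_t$ be the Euclidean norm of the entries with ranks in $(4^{t-1},4^t]$. The Cauchy–Schwarz inequality gives $2^\ell\psi_k(u)\le\sum_{t\le k}2^{t-k}\beta_t$. Convolution with $(1,\frac12,\frac14,\dots)$ has operator norm at most $2$ on square summable sequences, and the claim follows.

(b) Let each $\tilde u_i$ equal $\pm2^{\ell-k}$, with a symmetric sign, with probability $4^{k-\ell}$, and zero otherwise. The number $\tilde t$ of nonzero entries has mean $4^k$ and variance at most $4^k$. Therefore
$$\mathrm E\psi_k(\tilde u)=4^{-k}\,\mathrm E\min\{\tilde t,4^k\}=1-\tfrac124^{-k}\,\mathrm E|\tilde t-4^k|\ge1-2^{-k-1}\ge\tfrac34 .\qquad■$$

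**Proof of Theorem 1(b) :** We reduce from distinguishing $\mathrm{val}=1$ from $\mathrm{val}\le1/\ell$, for large $n$.

*The instance.* Choose a prime $q\in[n,2n]$. Let $H$ be the family of the $q(q-1)$ maps
$$\chi(a)=1+\big(((ia+j)\bmod q)\bmod\ell\big),\qquad1\le i<q,\quad0\le j<q .$$
Two distinct labels collide under at most a fraction $1/\ell$ of these maps [6].

For each pair $b=(e,\chi)$, introduce a block $z_b$ of $4^\ell$ uncertainties, with weight $\omega_b=\omega_e/|H|$. Then $N\le4n^5$, so $\ln N=O(\ell)$. For $p\in\Pi$, put $p_{bk}=\sum_{a:\chi(a)=k}p_{e_2}(a)$. Define
$$\Phi(z)=\max_{p\in\Pi}\sum_b\omega_b\sum_{k=1}^\ell p_{bk}\,\psi_k(z_b),\qquad v(z)=\Phi(z)-\tfrac12 .$$

To see that this is an instance of our model, observe that
$$p_{bk}\psi_k(u)=2^{-k-\ell}\max\Big\{(\pi^1-\pi^2)'u:\ 0\le\pi^1_i,\pi^2_i\le p_{bk},\ \ \sum_i(\pi^1_i+\pi^2_i)\le4^kp_{bk}\Big\}.$$
Thus $\Phi(z)$ is the maximum of a linear objective, with coefficients linear in $z$, over a fixed nonempty polytope of polynomial size. Its dual is a recourse problem with right hand side uncertainty. The recourse is complete because the polytope is bounded.

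Changing one coordinate of block $b$ by $t$ changes $\Phi$ by at most $\omega_b2^{-\ell}|t|$. By (3.1),
$$\mathrm{Var}\,\Phi(\tilde z)\le\kappa^2\sum_b\omega_b^2\le\kappa^2/|H|\qquad\text{for }\tilde z\in\mathcal P_\kappa .\tag{6.2}$$

*The case $\mathrm{val}=1$.* Let $\alpha$ satisfy every edge. Independently for each block $(e,\chi)$, use the distribution of Lemma 8(b) with $k=\chi(\alpha(e_2))$. Taking $p$ to be the indicator of $\alpha$ shows that $\mathrm E\Phi(\tilde z)\ge3/4$. With (6.2), this gives
$$C_1\ge\tfrac14,\qquad F_1\ge1-16/|H|>\tfrac12 .$$

*The case $\mathrm{val}\le1/\ell$.* By (6.1) and the collision bound, every $p\in\Pi$ satisfies
$$\sum_b\omega_b\sum_kp_{bk}^2\le\mathrm{val}+\frac1\ell\le\frac2\ell .$$
The Cauchy–Schwarz inequality and Lemma 8(a) now give
$$\Phi(z)^2\le\frac8\ell\sum_b\omega_b4^{-\ell}\|z_b\|_2^2 .$$
So $\mathrm E\Phi(\tilde z)\le\kappa\sqrt{8/\ell}$ for all $\tilde z\in\mathcal P_\kappa$. By (2.1), the CVaR exceeds the mean by at most $\sqrt{\mathrm{Var}/\gamma}$. For $\kappa=\sqrt\ell/16$ and large $n$, it follows that
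$$C_\kappa\le\frac{\sqrt8}{16}+\frac{\kappa}{\sqrt{\gamma|H|}}-\frac12\le-\frac14,\qquad\text{and hence}\qquad F_\kappa\le\gamma .$$

A safe approximation with factor at most $\sqrt\ell/16$, taking $\eta=1/4$ in the CVaR problem, therefore distinguishes the two cases. Since $\ln N=O(\ell)$, the theorem follows. ■

### 6.3 Uncorrelated Uncertainties

**Proof of Theorem 1(c) :** We reduce from distinguishing $\mathrm{val}=1$ from $\mathrm{val}\le(\log_2n)^{-2a-1}$. Give each edge a block $z_e$ indexed by the residues modulo $n^2$, so that $N\le n^3$. Define
$$\Phi(z)=\frac1n\max_{0\le t<n^2}\ \max_{p\in\Pi}\sum_e\omega_e\sum_{b\in\Sigma}p_{e_2}(b)\,|z_{e,b+t}|,\qquad v=\Phi-\tfrac12 .$$
As in Section 6.2, each inner maximum is a recourse function of polynomial size with complete recourse. So is the maximum of these $n^2$ functions.

Suppose $\alpha$ satisfies every edge. Choose one uniform residue $\tilde t$. Set $\tilde z_{e,\alpha(e_2)+\tilde t}=\pm n$ with independent symmetric signs, and set all other coordinates to zero. These variables are uncorrelated, with zero means and unit variances, and $\Phi(\tilde z)\ge1$ always. Thus $F_1=1$ and $C_1\ge1/2$.

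In the other case, (6.1) gives $\Phi(z)^2\le\mathrm{val}\cdot\sum_e\omega_e\|z_e\|_2^2/n^2$. For variances at most $\kappa^2$, (2.1) bounds the CVaR of $\Phi(\tilde z)$ by $\kappa\sqrt{\mathrm{val}/\gamma}$. This is at most $1/4$ when $\kappa=(\ln N)^a$ and $n$ is large. Thus $C_\kappa\le-1/4$ and $F_\kappa\le\gamma$, and the two cases are again distinguished. ■

## 7. CONCLUSION

### 7.1 Summary of Results

- **Safe approximation:** Single shocks, together with samples from one fixed heavy tailed distribution, give linear programs with factor $O(\sqrt{\log N})$. This covers CVaR at risk levels up to $1/2$ and expected cost, both up to an additive tolerance. With right hand side uncertainty it also covers the failure probability at risk levels up to $1/2$.
- **Optimality:** Unless $NP\subseteq BPP$, this order cannot be improved, and no polylogarithmic factor is possible for merely uncorrelated data.
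- **Highly reliable goals:** With right hand side uncertainty, the SOCP (5.3) is nearly exact under the condition of Theorem 7(b).

### 7.2 Future Studies

We have not optimized the constant $200$, so Theorem 1(a) is at present a complexity result. We also do not use the support and deviation information allowed in [8]. It would be useful to reduce the constant, to remove the randomization, and to determine whether a comparable guarantee holds for multi-period problems.
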